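# Random Features Are Optimal Among All Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many features are needed to approximate a kernel uniformly in high dimension. Take any nonconstant radial basis function kernel that is positive definite in all dimensions, and any $\gamma<1/2$. We prove that every feature map with small error $\varepsilon\ge n^{-\gamma}$ on a ball of fixed radius in $\mathbb R^n$ has dimension $\Omega(n/\varepsilon^2)$. The map may be nonlinear, biased or data-dependent, and need not be built from Fourier features. The bound already holds on an explicit set of $e^{\Theta(n)}$ points, where independent and orthogonal random features both attain it. Earlier bounds for general feature maps lose a factor $\log(1/\varepsilon)$ and require a growing radius. The proof shows that the curvature of an approximately rotation-invariant feature map is spread over many directions. It also covers polynomial and softmax kernels, and it gives an explicit point set on which the Johnson–Lindenstrauss lemma is tight.

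## 1 INTRODUCTION

Kernel algorithms are usually scaled up by replacing a kernel $K(x,y)$ on $\mathbb R^n$ with an inner product $\langle\Psi(x),\Psi(y)\rangle$ in $\mathbb R^m$. The cost of the resulting algorithm is governed by $m$. For the Gaussian kernel, random Fourier features (Rahimi and Recht, 2007) reach uniform error $\varepsilon$ on a bounded set with $m=O(n/\varepsilon^2)$ (Sriperumbudur and Szabó, 2015).

Many constructions try to improve on independent sampling. They include orthogonal and other geometric couplings (Yu et al., 2016; Lin et al., 2020; Reid et al., 2023), quadrature rules (Dao et al., 2017), tensor sketches (Ahle et al., 2020) and data-dependent maps (Williams and Seeger, 2001). Choromanski et al. (2018) quantified the gain from orthogonality for radial basis function kernels (RBFs). They also proved that orthogonal features asymptotically minimize the pointwise mean squared error within a class of unbiased Fourier estimators.

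For a fixed kernel and distance, the gain that they find is a constant factor. Could a better geometry gain an unbounded factor? Could a map with no Fourier structure do so, if it is allowed to see the data?

The available lower bounds leave room for this. They rest on the theorem of Alon (2003, 2009) that $N$ nearly orthogonal unit vectors need dimension $\Omega(\varepsilon^{-2}\log N/\log(1/\varepsilon))$. For the Gaussian kernel on a ball of radius $R$, Chen and Phillips (2017) deduced a bound of order

$$\frac{n}{\varepsilon^2}\cdot\frac{\log\big(R/\log(1/\varepsilon)\big)}{\log(1/\varepsilon)} .$$

This says nothing when $R$ is fixed, which is the usual situation once the bandwidth has been matched to the data. The pointwise bound of Mahabadi et al. (2026) loses the same logarithm. For the Johnson–Lindenstrauss (JL) lemma, Larsen and Nelson (2017) and Alon and Klartag (2017) removed the logarithm. Their counting arguments produce some hard point set, and do not apply to one prescribed by a kernel.

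We show that for uniform error in high dimension the answer to both questions is no. Our contributions are as follows.

- In §3: We define the *curvature* of a feature map and bound how concentrated its singular values can be. Theorem 3.3 is the main technical result.
- In §4: We prove the $\Omega(n/\varepsilon^2)$ bound for arbitrary feature maps (Theorem 4.1). It follows that random features have optimal dimension up to a constant.
- In §5: We show that the JL lemma is tight on the matrices $zz^\top$ with $z\in\mathbb Z^n$ and $|z|^2\le 9n$.

All proofs are in the Appendix.

## 2 FEATURE MAPS AND THEIR DIMENSION

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the Schatten norms. Thus $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and operator norms. Inner products of matrices are Frobenius inner products. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

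We consider two families of kernels, each given by a function that does not depend on $n$.

- **RBFs:** $K(x,y)=k(|x-y|^2)$, where $k$ is continuous and nonconstant, $k(0)=1$, and $K$ is positive definite in every dimension. By Schoenberg (1938), $k(u)=\int_{[0,\infty)} e^{-su}\,d\pi(s)$ for a probability measure $\pi$, so $k''>0$ on $(0,\infty)$. Examples are the Gaussian, Laplace and Matérn kernels.
- **Dot-product kernels:** $K(x,y)=p(\langle x,y\rangle)$, where $p$ is entire, has nonnegative Taylor coefficients and is not affine. Examples are the softmax kernel and polynomial kernels of degree at least two.

**Definition 2.1.** An *$\varepsilon$-feature map* for $K$ on a set $\mathcal X$ is any function $\Psi:\mathcal X\to\mathbb R^m$ such that $|\langle\Psi(x),\Psi(y)\rangle-K(x,y)|\le\varepsilon$ for all $x,y\in\mathcal X$. We write $m_K(\mathcal X,\varepsilon)$ for the least possible $m$.

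Our dataset is a coarse grid in the ball of radius $R$:

$$\mathcal X_{n,R}=\Big\{\tfrac{R}{3\sqrt n}\,z:\ z\in\mathbb Z^n,\ |z|^2\le 9n\Big\}.$$

It has at least $2^n$ points, and at most $15^n$ by a volume comparison.

For an RBF, $\ell$ frequencies $w_j$ drawn from its Fourier measure give the estimator $\frac1\ell\sum_j\cos\langle w_j,x-y\rangle$. This is the inner product of a feature map of dimension $2\ell$. For *iid features* the frequencies are independent. For *orthogonal features* they come in independent blocks of $n$, each with Haar-distributed orthogonal directions and independent lengths. The following upper bounds use standard arguments and are included for comparison.

**Proposition 2.2.** *Let $K$ be an RBF and $n\ge2$. If $\ell\ge25n/\varepsilon^2$, then iid features and orthogonal features are each $\varepsilon$-feature maps on $\mathcal X_{n,R}$ with probability at least $1-2e^{-n/2}$. If $k'(0)$ is finite, the expected uniform error of iid features on the whole ball of radius $R$ is at most $CR\sqrt{|k'(0)|\,n/\ell}$.*

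## 3 THE CURVATURE OF A FEATURE MAP

The part of a kernel that is linear in $\langle x,y\rangle$ can be represented exactly with $n$ features. A larger lower bound must therefore come from higher-order terms, and we use the second-order one.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and put $\Gamma(x,y)=(|x|^2,|y|^2,\langle x,y\rangle)$.

**Definition 3.1.** Let $\Phi:\mathbb R^n\to\mathbb R^m$ be a Borel map that satisfies $|\Phi|\le1$ and vanishes outside $\mathbb B$. Let $f:\mathbb R^3\to[-1,1]$ be 1-Lipschitz. We call $\Phi$ *$\varepsilon$-invariant with profile $f$* if

$$|\langle\Phi(x),\Phi(y)\rangle-f(\Gamma(x,y))|\le\varepsilon\qquad\text{for all }x,y\in\mathbb B.$$

**Definition 3.2 (Curvature).** Fix $x_0$ with $|x_0|=1/2$, and let $z$ be a standard Gaussian vector in $\mathbb R^n$. The *curvature* of $\Phi$ is the $m\times n^2$ matrix $A_\Phi$ with columns

$$(A_\Phi)_{\alpha i}=\tfrac12\,\mathbb E\Big[\Phi\big(x_0+z/\sqrt{8n}\big)\,(z_\alpha z_i-\mathbf 1_{\alpha=i})\Big].$$

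Up to scaling, this is the Hessian of a Gaussian smoothing of $\Phi$. For an integer $d\ge 1$ we measure concentration of singular values by the *mixed norm*

$$\|B\|_{(d)}=\inf\big\{\|B'\|_2+d^{1/4}\|B''\|_4:\ B=B'+B''\big\}.$$

For example, if $\|B\|_2=1$ and $B$ has $m\ge d$ equal nonzero singular values, then $\|B\|_{(d)}^2=\sqrt{d/m}$.

**Theorem 3.3 (Curvature is spread out).** *For every $\gamma\in(0,1/2)$, every $n$ and $m$, and every $\varepsilon$-invariant map $\Phi$,*

$$\|A_\Phi\|_{(n)}^2\le C_\gamma\,(\varepsilon+n^{-\gamma}).$$

On the other hand, the profile forces the total curvature to be large.

**Proposition 3.4.** *Let $\Phi$ be $\varepsilon$-invariant with profile $f$, and put $q(t)=f(\frac38,\frac38,\frac14+\frac t8)$. For $0<t\le1$,*

$$4t^2\|A_\Phi\|_2^2\ \ge\ q(t)+q(-t)-2q(0)-2t^4-C(\varepsilon+n^{-1/2}).$$

For an RBF, this bound is useful because $k$ is strictly convex. Convexity of $k$ is also what Choromanski et al. (2018) use to show that their charm function is nonnegative. So the property behind the gain from orthogonality also limits what any feature map can gain.

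### 3.1 How the Logarithm Is Avoided

We can test $\Phi$ by averaging $\langle\Phi(X),\Phi(Y)\rangle$ over any coupling of two random points. We use a coupling of strength $\delta$ whose leading term measures $\|A_\Phi\|_{(n)}^2$. If the remainder were bounded only in absolute terms, it would have to be cancelled to an order that grows with $1/\varepsilon$, at a logarithmic cost.

We instead bound the remainder by a small multiple of the same mixed norm at nearby points (Lemma 8.4). This step uses that the approximation is an inner product. The coupling misses curvature that sits on a small subspace of input directions, but such a subspace can be magnified without leaving the ball (Lemma 8.6). Together these give a recursion

$$\sigma_r\le\tfrac12\sigma_{r+1}+C_\gamma2^{r/2}(\varepsilon+n^{-\gamma}),$$

where $\sigma_r$ is the worst mixed norm at the $r$-th scale. The recursion sums to a geometric series.

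## 4 OPTIMALITY OF RANDOM FEATURES AMONG ALL FEATURE MAPS

The matrix $A_\Phi$ has only $m$ singular values. Comparing Theorem 3.3 with Proposition 3.4 therefore gives our main result.

**Theorem 4.1.** *Let $K$ be an RBF or a dot-product kernel as in §2, let $R>0$, and let $\gamma\in(0,1/2)$. There are $c,\varepsilon_0>0$, depending only on $K$, $R$ and $\gamma$, such that*

$$m_K(\mathcal X_{n,R},\varepsilon)\ \ge\ c\,\frac n{\varepsilon^2}\qquad\text{whenever } n^{-\gamma}\le\varepsilon\le\varepsilon_0 .$$

The theorem applies to every function on the dataset. This includes Nyström and kernel PCA features, learned features, sketched Taylor expansions, and every realization of every randomized feature map. Proposition 2.2 shows that the bound is tight.

**Corollary 4.2 (Optimality).** *For an RBF and $n^{-\gamma}\le\varepsilon\le\varepsilon_0$, we have $m_K(\mathcal X_{n,R},\varepsilon)=\Theta(n/\varepsilon^2)$, and both iid and orthogonal features attain this order. If $k'(0)$ is finite, as it is for the Gaussian kernel, the optimal dimension on the whole ball of radius $R$ is also $\Theta(n/\varepsilon^2)$.*

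## 5 CONSEQUENCES FOR DIMENSIONALITY REDUCTION

The JL lemma embeds any $N$ points of a Euclidean space into $O(\varepsilon^{-2}\log N)$ dimensions with distortion $1+\varepsilon$ (Johnson and Lindenstrauss, 1984). Alon's lower bound holds for an explicit set, the simplex, but loses $\log(1/\varepsilon)$. The tight bounds cited in §1 are existential. The quadratic kernel gives a set that is both explicit and tight.

**Theorem 5.1.** *Let $V_n=\{zz^\top:z\in\mathbb Z^n,\ |z|^2\le9n\}$ and $N=|V_n|$. For $\gamma\in(0,1/2)$ there are $c_\gamma,\varepsilon_\gamma>0$ with the following property. If $n^{-\gamma}\le\varepsilon\le\varepsilon_\gamma$ and a map $T:V_n\to\mathbb R^m$ preserves all squared distances up to a factor $1\pm\varepsilon$, then*

$$m\ge c_\gamma\,\varepsilon^{-2}\log N .$$

To our knowledge this is the first explicit set with a tight bound against nonlinear maps. Since $\log N=\Theta(n)$, its range of $\varepsilon$ is narrower than that of Larsen and Nelson (2017). The exponent $\gamma$ cannot exceed $1/2$ here, or in Theorem 4.1 as stated, because $V_n$ lies in a space of dimension $n^2$.

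## 6 CONCLUSION

On a domain of fixed radius in high dimension, no feature map improves on the dimension of independent random features by more than a constant factor. In the uniform norm, gains of the kind obtained from orthogonality are thus the only kind available.

We have not determined the best constant, nor the optimal dimension for RBFs when $\varepsilon\le n^{-1/2}$. Our argument needs a positive semidefinite approximation, so it does not cover factorizations that use different maps for $x$ and $y$. It also leaves open the logarithmic gap for the simplex.

# APPENDIX

Sections 7–10 prove the results of Sections 2–5, in that order.

## 7 Proof of the result in Section 2

*Proof of Proposition 2.2.* Fix $x,y$ and put $Y_j=\cos\langle w_j,x-y\rangle-K(x,y)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_j}\le e^{\lambda^2/2}$.

For an orthogonal block we use the inequality of Carlen et al. (2004): if $\theta$ is uniform on $S^{n-1}$ and $F_i\ge0$, then $\mathbb E\prod_iF_i(\theta_i)\le\prod_i(\mathbb EF_i(\theta_i)^2)^{1/2}$. Mahabadi et al. (2026) use such inequalities in the same way for Fastfood features. The coordinates of a fixed unit vector in a Haar basis are uniform on the sphere. Integrating out the lengths and applying Jensen's inequality, we get for one block

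$$\mathbb Ee^{\lambda(Y_1+\dots+Y_n)}\le(\mathbb Ee^{2\lambda Y_1})^{n/2}\le e^{n\lambda^2}.$$

For both mechanisms, the error at $(x,y)$ therefore exceeds $\varepsilon$ with probability at most $2e^{-\ell\varepsilon^2/4}$. A union bound over at most $15^{2n}$ pairs proves the first claim.

For the second claim, $1-\cos$ is 1-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle bound the expected uniform error by $CR(\mathbb E|w_1|^2/\ell)^{1/2}$, and $\mathbb E|w_1|^2=2n|k'(0)|$. ∎

## 8 Proofs of results in Section 3

### 8.1 Properties of the mixed norm

Call a matrix $M$ *$d$-admissible* if $\|M\|_\infty\le1$ and $\|M\|_2^2\le d$. Let $T_a$ be the Gaussian noise operator, $T_ab(h)=\mathbb E\,b(ah+\sqrt{1-a^2}\,g)$ with $g$ standard Gaussian.

**Lemma 8.1.** *Let $B$ and $\tilde B$ be matrices with $m$ rows.*

*(a) We have $\|B\|_{(d)}\le\|B\|_2\le\max(1,(m/d)^{1/4})\|B\|_{(d)}$ and $\|BQ\|_{(d)}\le\|B\|_{(d)}\|Q\|_\infty$. If $d'\le d$, then $\|B\|_{(d)}\le(d/d')^{1/4}\|B\|_{(d')}$.*

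*(b) If $\|Q\|_\infty\le1$ and $\|Q\|_4^4\le d$, then $\|BQ\|_2\le\|B\|_{(d)}$. Every $d$-admissible $M$ satisfies this hypothesis, and factors as $M_1M_2^\top$ with $M_1$ and $M_2$ satisfying it too. Hence $|\langle B^\top\tilde B,M\rangle|\le\|B\|_{(d)}\|\tilde B\|_{(d)}$.*

*(c) There is a $d$-admissible $N\succeq0$ with $\|B\|_{(d)}^2\le4\langle B^\top B,N\rangle$.*

*(d) If $b$ is a bounded measurable matrix-valued function on a Gaussian space and $0\le a\le1$, then*

$$\big(\mathbb E\|T_ab-\mathbb Eb\|_{(d)}^2\big)^{1/2}\le5\sqrt a\,\big(\mathbb E\|b\|_{(d)}^4\big)^{1/4}.$$

*Proof.* Part (a) follows from the definition and $\|B''\|_2\le m^{1/4}\|B''\|_4$.

For (b), Hölder's inequality gives $\|BQ\|_2\le\|B'\|_2\|Q\|_\infty+\|B''\|_4\|Q\|_4$. Given a singular value decomposition $M=U\Sigma V^\top$, take $M_1=U\Sigma^{1/2}$ and $M_2=V\Sigma^{1/2}$.

For (c), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B^\top B$. Put $a=\sum_{j\le d}\lambda_j$ and $b=(d\sum_{j>d}\lambda_j^2)^{1/2}$, so that $\|B\|_{(d)}\le\sqrt a+\sqrt b$. If $a\ge b$, let $N$ be the projection onto the top $d$ eigenvectors. Otherwise let $N$ have eigenvalue $d\lambda_j/b$ on the $j$-th eigenvector for $j>d$, and $0$ on the others. This is admissible because $d\lambda_{d+1}\le a<b$. In both cases $\langle B^\top B,N\rangle=\max(a,b)$.

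For (d), write $S_p$ for the Schatten class. The operator $T_a-\mathbb E$ has norm at most $a$ on $L^2(S_2)$ and at most $2$ on $L^\infty(S_\infty)$. By complex interpolation its norm on $L^4(S_4)$ is at most $\sqrt{2a}$. Choose a measurable decomposition $b=b'+b''$ with $\|b'\|_2+d^{1/4}\|b''\|_4\le2\|b\|_{(d)}$. Apply the $L^2$ bound to $b'$ and the $L^4$ bound to $b''$. ∎

### 8.2 Reduction to nuclear norms

A *flattening* of a four-index array is the matrix obtained by dividing its indices into a row group and a column group. We denote flattenings by symbols such as $\alpha i|\beta j$.

The next lemma is a form of the noncommutative Khintchine inequality for bilinear chaos of Haagerup and Pisier (1993). We include a proof by the truncation method (see Haagerup and Musat, 2007).

**Lemma 8.2.** *Let $Z_{ij}$ and $M_{ij}$ be matrices with rows indexed by $\alpha$ and columns by $\beta$. Suppose that the four flattenings of $M$ that separate $\alpha$ from $\beta$ have operator norm at most $1$. If $h,h'$ are independent standard Gaussian vectors, then*

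$$\sum_{ij}\langle Z_{ij},M_{ij}\rangle\le9\,\mathbb E\Big\|\sum_{ij}h_ih'_jZ_{ij}\Big\|_1.$$

*Proof.* Put $H=\sum h_ih'_jM_{ij}$ and $Z=\sum h_ih_j'Z_{ij}$. Let $a$ be a vector-valued multilinear form in some subset of $\{h,h'\}$, with $\mathbb E|a|^2=1$. We claim that $\mathbb E|H^\top a|^2\le9$. For any vectors $w_{ik}$,

$$\mathbb E\Big|\sum_{ik}h_ih_kw_{ik}\Big|^2\le\Big|\sum_iw_{ii}\Big|^2+2\sum_{ik}|w_{ik}|^2 .$$

Apply this to each variable shared by $H$ and $a$. The resulting terms have total weight at most $9$. Each is the squared norm of $M$ contracted with the coefficients of $a$ along $\alpha$ and a subset of $\{i,j\}$, so it is at most $1$. This proves the claim. In the same way $\mathbb E|Hb|^2\le9$ for any such form $b$.

Cap the singular values of $H$ at $\lambda=9/2$, and write $H=H_\lambda+Y$ with $\|H_\lambda\|_\infty\le\lambda$. Since $(s-\lambda)_+\le s^2/(4\lambda)$, we have $|a^\top Yb|\le|H^\top a|\,|Hb|/18$.

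Put $M'_{ij}=\mathbb E[h_ih'_jY]$. The norm of each of the four flattenings of $M'$ is a supremum of $\mathbb E[a^\top Yb]$, over normalized forms $a,b$ in complementary subsets of $\{h,h'\}$. So these norms are at most $1/2$.

Let $s_*<\infty$ be the supremum of $\sum\langle Z_{ij},M_{ij}\rangle$ over all $M$ satisfying the hypothesis. Then

$$\sum\langle Z_{ij},M_{ij}\rangle=\mathbb E\langle Z,H_\lambda\rangle+\sum\langle Z_{ij},M'_{ij}\rangle\le\tfrac92\,\mathbb E\|Z\|_1+\tfrac12s_* .$$

Taking the supremum over $M$ completes the proof. ∎

Let $A$ be a matrix with columns $A_{\alpha i}$, where $\alpha\le d$ and $i\le e$. Define two random matrices, each with $d$ rows:

$$Z^{\rm I}_{\alpha\beta}=\sum_{i,j}\langle A_{\alpha i},A_{\beta j}\rangle h_ih'_j,\qquad Z^{\rm II}_{\alpha j}=\sum_{i,\beta}\langle A_{\alpha i},A_{\beta j}\rangle h_ih'_\beta .$$

Put $\nu(A)=\mathbb E\|Z^{\rm I}\|_1+\mathbb E\|Z^{\rm II}\|_1$.

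**Lemma 8.3.** *For every $W\ge1$ there are orthogonal projections $P_1$ on $\mathbb R^d$ and $P_2$ on $\mathbb R^e$, each of rank at most $d/W$, such that*

$$\|A\|_{(d)}^2\le C\Big(\sqrt W\,\nu(A)+\|A(P_1\otimes I)\|_{(d)}^2+\|A(I\otimes P_2)\|_{(d)}^2\Big).$$

*Proof.* Take $N$ from Lemma 8.1(c). The two partial traces of $N^2$ are positive semidefinite and have trace at most $d$. Let $P_1$ and $P_2$ be their spectral projections for eigenvalues above $W$. Put $Q=(I-P_1)\otimes(I-P_2)$ and $M=QNQ/\sqrt W$. Since

$$A=AQ+A(P_1\otimes I)+A\big((I-P_1)\otimes P_2\big),$$

Lemma 8.1 gives

$$\tfrac12\|A\|_{(d)}\le\|AN^{1/2}\|_2\le\big(\sqrt W\langle A^\top A,M\rangle\big)^{1/2}+\|A(P_1\otimes I)\|_{(d)}+\|A(I\otimes P_2)\|_{(d)} .$$

It remains to show that $\langle A^\top A,M\rangle\le18\,\nu(A)$.

The flattening $\alpha i|\beta j$ is $M$ itself and has norm at most $1$. Since $M^2\preceq QN^2Q/W$, both partial traces of $M^2$ are at most $I$. Thus every flattening with a single index on one side has norm at most $1$.

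Take a singular value decomposition of the flattening $\alpha j|\beta i$:

$$M_{\alpha i,\beta j}=\sum_ks_k\,(X_k)_{\alpha j}(Y_k)_{\beta i},$$

where $(X_k)$ and $(Y_k)$ are orthonormal families of $d\times e$ matrices. The single-index bounds say that

$$\sum_k s_k^2X_kX_k^\top,\quad\sum_k s_k^2X_k^\top X_k,\quad\sum_k s_k^2Y_kY_k^\top,\quad\sum_k s_k^2Y_k^\top Y_k\quad\text{are all}\ \preceq I.\tag{1}$$

Write $M=M^++M^-$, where $M^+$ contains the terms with $s_k>1$. Both parts inherit the single-index bounds. For matrices $U,V$ with $\|U\|_2=\|V\|_2=1$,

$$\sum M^+_{\alpha i,\beta j}U_{\alpha\beta}V_{ij}=\sum_{s_k>1}s_k\langle U^\top X_k,Y_kV\rangle\le\Big(\sum_k s_k^2\|U^\top X_k\|_2^2\Big)^{1/2}\Big(\sum_k s_k^2\|Y_kV\|_2^2\Big)^{1/2}\le1,$$

by (1). In the same way,

$$\sum M^+_{\alpha i,\beta j}U_{\alpha i}V_{\beta j}=\sum_{s_k>1}s_k\langle U^\top X_k,Y_k^\top V\rangle\le1 .$$

So all flattenings of $M^+$ that separate $\alpha$ from $j$ have norm at most $1$. Lemma 8.2 gives $\langle A^\top A,M^+\rangle\le9\,\mathbb E\|Z^{\rm II}\|_1$.

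For $M^-=M-M^+$, the flattening $\alpha j|\beta i$ has norm at most $1$, and $\alpha i|\beta j$ has norm at most $2$. So all flattenings that separate $\alpha$ from $\beta$ have norm at most $2$. Lemma 8.2 gives $\langle A^\top A,M^-\rangle\le18\,\mathbb E\|Z^{\rm I}\|_1$. ∎

### 8.3 A coupling inequality

Let $u(g,\xi)$ and $v(g',\xi')$ be smooth $\mathbb R^m$-valued functions, bounded together with all their derivatives. Here $\xi\in\mathbb R^d$, and the other three variables have arbitrary dimensions.

Let $B_u(g,\xi)$ be the matrix with columns $\partial_{g_i}\partial_{\xi_\alpha}u$. Let $B_v(g',\xi')$ be the matrix with columns $\partial_{g'_j}\partial_{\xi'_\beta}v$. Write $\bar B_u$ and $\bar B_v$ for their means at standard Gaussian arguments. With expectations over the same arguments, set

$$S=\max_{w\in\{u,v\}}\big(\mathbb E\|B_w\|_{(d)}^4\big)^{1/2},\qquad Z(h,h')_{\alpha\beta}=\sum_{ij}(\bar B_u^\top\bar B_v)_{i\alpha,j\beta}\,h_ih'_j .$$

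We now construct a coupling whose cross-covariance is aligned with a mixed Hessian. The idea is in the spirit of the Hessian descent of Subag (2021).

Let $\Theta_0(h,h')$ be the partial isometry in the polar decomposition of $Z(h,h')$. It is $d$-admissible, and $\langle Z,\Theta_0\rangle=\|Z\|_1$. Smooth it with independent standard Gaussians $z,z'$:

$$\Theta(h,h')=\mathbb E_{z,z'}\,\Theta_0\Big(\frac{h+z}{\sqrt2},\frac{h'+z'}{\sqrt2}\Big).$$

Fix $0<\delta\le1/2$. Take independent standard Gaussians $h,h',g,g'$, and put

$$g_a=ah+\sqrt{1-a^2}\,g,\qquad g'_b=bh'+\sqrt{1-b^2}\,g'.$$

Given $h,h',g,g'$, let $(\xi,\xi')$ be centered Gaussian, with identity marginal covariances and cross-covariance $\delta\Theta(h,h')$. Each of $\xi$ and $\xi'$, taken alone, is independent of $(h,h',g,g')$. Define

$$F(a,b)=\mathbb E\langle u(g_a,\xi),v(g'_b,\xi')\rangle .$$

**Lemma 8.4.** *In this setting,*

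$$\mathbb E\|Z\|_1\le2\delta^{-3}\big|F(\delta,\delta)-F(\delta,0)-F(0,\delta)+F(0,0)\big|+C\sqrt\delta\,S .$$

*Proof.* **Derivatives of $\Theta$.** Define three matrices depending on $(h,h')$:

$$M_{i\alpha,j\beta}=\partial_{h_i}\partial_{h'_j}\Theta_{\alpha\beta},\qquad D_{i\alpha,\beta}=\partial_{h_i}\Theta_{\alpha\beta},\qquad D'_{j\beta,\alpha}=\partial_{h'_j}\Theta_{\alpha\beta}.$$

They are obtained by inserting the factors $z_iz'_j$, $z_i$ and $z'_j$ into the expectation that defines $\Theta$. By Bessel's inequality their squared Frobenius norms are at most $d$.

Their operator norms are at most $1$. For example, testing $M$ against two unit vectors gives $\mathbb E[(Uz)^\top\Theta_0\,Vz']$ with $\|U\|_2=\|V\|_2=1$, and this is at most $1$. Hence all three matrices are $d$-admissible at every $(h,h')$.

The conditional mean of $z$ given $w=(h+z)/\sqrt2$ is $w/\sqrt2$. Therefore

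$$\langle\bar B_u^\top\bar B_v,\mathbb EM\rangle=\tfrac12\,\mathbb E\langle Z,\Theta_0\rangle=\tfrac12\,\mathbb E\|Z\|_1.\tag{2}$$

**Differentiating $F$.** We use the Gaussian interpolation formula. It says that differentiating a Gaussian expectation in the covariance of two distinct coordinates applies the corresponding mixed partial derivative to the integrand. Applied to the pairs $(h,g_a)$ and $(h',g'_b)$, it gives

$$\partial_a\partial_bF=\mathbb E\sum_{ij}\partial_{h_i}\partial_{h'_j}\,\mathbb E_{\xi,\xi'}\langle\partial_{g_i}u,\partial_{g'_j}v\rangle .$$

Here $\partial_{h_i}$ and $\partial_{h'_j}$ act only through the cross-covariance $\delta\Theta(h,h')$. Applying the formula to $(\xi,\xi')$ and using the chain rule, we obtain $\partial_a\partial_bF=\delta I_1+\delta^2I_2$, where

$$I_1=\mathbb E\langle B_u^\top B_v,M\rangle,\qquad I_2=\mathbb E\sum_{\alpha,\beta}\big\langle\partial_{\xi_\alpha}(B_uD)_\beta,\ \partial_{\xi'_\beta}(B_vD')_\alpha\big\rangle .$$

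In these expressions $B_u=B_u(g_a,\xi)$ and $B_v=B_v(g'_b,\xi')$, and the outer subscripts select columns.

We also use Mehler's formula, conditionally on $h,h',g,g'$. Let $P(\xi)$ and $P'(\xi')$ be vector-valued, with Hermite components $P_k$ and $P'_k$. Components of different degrees are uncorrelated, and

$$|\mathbb E\langle P_k(\xi),P'_k(\xi')\rangle|\le\delta^k\|P_k\|_{L^2}\|P'_k\|_{L^2}.\tag{3}$$

**The term $I_2$.** Put $P=B_uD$ and $P'=B_vD'$. The degree-$k$ component of $\nabla P$ has norm $\sqrt{k+1}\,\|P_{k+1}\|_{L^2}$, and $(k+1)\delta^k\le1$. By (3) and Cauchy–Schwarz, the conditional expectation in $I_2$ is at most $\|P\|_{L^2}\|P'\|_{L^2}$ in absolute value.

Lemma 8.1(b) gives $\|P\|_2\le\|B_u\|_{(d)}$ and $\|P'\|_2\le\|B_v\|_{(d)}$ pointwise. Each of $(g_a,\xi)$ and $(g_b',\xi')$ is standard Gaussian, so $|I_2|\le S$.

**The term $I_1$.** Factor $M=M_1M_2^\top$ as in Lemma 8.1(b). Apply (3) to $P=B_uM_1$ and $P'=B_vM_2$. The components of positive degree contribute at most $\delta S$ in absolute value.

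Put $b_u(g)=\mathbb E_\xi B_u(g,\xi)$, and define $b_v$ likewise. Given $h,h'$, the vectors $g_a$ and $g'_b$ are independent. So the components of degree zero contribute

$$\mathbb E\big\langle(T_ab_u)(h)^\top(T_bb_v)(h'),\ M(h,h')\big\rangle .$$

Replace $T_ab_u$ by $\bar B_u$, and then $T_bb_v$ by $\bar B_v$. For $a,b\le\delta$, Lemma 8.1(b), Lemma 8.1(d) and Jensen's inequality show that each replacement costs at most $5\sqrt\delta\,S$. The quantity that remains is (2).

We conclude that

$$\big|\partial_a\partial_bF-\tfrac\delta2\,\mathbb E\|Z\|_1\big|\le C\delta^{3/2}S\qquad\text{on }[0,\delta]^2.$$

Integrating over this square proves the lemma. ∎

### 8.4 Probes

Fix an $\varepsilon$-invariant map $\Phi$ with profile $f$. Call a centered Gaussian vector $G$ *$d$-diffuse* if its covariance has trace at most $1/4$ and operator norm at most $1/d$. If $Y$ is independent of $G$ and $\mathbb E|Y|^2\le C$, then a second-moment computation gives

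$$\mathbb E\big||G|^2-\mathbb E|G|^2\big|+\mathbb E|\langle G,Y\rangle|\le Cd^{-1/2}.\tag{4}$$

If $|x|^2\le1/2$, Chebyshev's inequality gives $\mathbb P(x+G\notin\mathbb B)\le C/d$. So if $X-x$ and $Y-x$ are $d$-diffuse, then under any coupling of $X$ and $Y$,

$$\big|\mathbb E\langle\Phi(X),\Phi(Y)\rangle-\mathbb Ef(\Gamma(X,Y))\big|\le\varepsilon+C/d.\tag{5}$$

For an integer $r\ge0$, put $\tau=2^{-r}/16$. A *probe of level $r$ and size $d$* is a tuple $\mathcal P=(x,t,L_1,L_2)$ with $L_1\in\mathbb R^{n\times d}$, $L_2\in\mathbb R^{n\times e}$ and $1\le d\le e\le n$, such that

$$|x|^2\le\tfrac12-4\tau,\qquad2\tau\le t\le\tfrac14,\qquad\|L_j\|_2^2\le\tau,\qquad\|L_j\|_\infty^2\le\tau/d\quad(j=1,2).$$

Its *noise* is

$$G=L_1\xi+L_2g+\sqrt{s/n}\,z,\qquad s=t-\|L_1\|_2^2-\|L_2\|_2^2,$$

where $\xi,g,z$ are independent standard Gaussians. The noise is $d$-diffuse, and $\mathbb E|G|^2=t$.

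Let $A(\mathcal P)$ be the matrix with columns $\mathbb E[\Phi(x+G)\xi_\alpha g_i]$. This definition makes sense for every $x$, and $\|A(\mathcal P)\|_2\le1$ by Bessel's inequality. Define

$$\sigma_r=\sup\,(d/n)^\gamma\|A(\mathcal P)\|_{(d)}^2\ \le1,$$

where the supremum is over probes of level $r$ and all sizes.

**Lemma 8.5.** *For a probe $\mathcal P$ of level $r$ and size $d$, and for $0<\delta\le1/2$,*

$$(d/n)^\gamma\,\nu(A(\mathcal P))\le C\sqrt\delta\,\sigma_{r+1}+C\delta^{-3}2^{r/2}(\varepsilon+n^{-\gamma}).$$

*Proof.* Average over independent standard Gaussians $\tilde\xi,\tilde g,z$ to define

$$u(g,\xi)=\mathbb E\,\Phi\Big(x+L_1\frac{\xi+\tilde\xi}{\sqrt2}+L_2\frac{g+\tilde g}{\sqrt2}+\sqrt{s/n}\,z\Big).$$

This function is smooth with bounded derivatives, and $\bar B_u=A(\mathcal P)/2$. We apply Lemma 8.4 twice. With $v=u$ we have $Z=Z^{\rm I}/4$. With $v(g',\xi')=u(\xi',g')$ we have $Z=Z^{\rm II}/4$. The following estimates hold in both cases.

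**Bounding $S$.** Gaussian integration by parts gives $B_u(g,\xi)=A(x',t',L_1/\sqrt2,L_2/\sqrt2)$, where

$$x'=x+\frac{L_1\xi+L_2g}{\sqrt2},\qquad t'=t-\frac{\|L_1\|_2^2+\|L_2\|_2^2}2\ge\tau .$$

This tuple is a probe of level $r+1$ whenever $|x'|^2\le\frac12-2\tau$. The variable $|x'|^2$ has mean at most $\frac12-3\tau$ and variance at most $3\tau/d$. So the condition fails with probability at most $3/(\tau d)$. Since $\|B_u\|_{(d)}\le1$ always, and $B_v$ differs from $B_u$ only by relabelling,

$$S\le(n/d)^\gamma\sigma_{r+1}+C2^{r/2}d^{-1/2}.$$

**Bounding the differences of $F$.** Writing out the averages in $u$ and $v$, we have

$$F(a,b)=\mathbb E\langle\Phi(x+U+V),\Phi(x+U'+V')\rangle .$$

Here $U=L_2g_a/\sqrt2$ and $U'=Lg'_b/\sqrt2$, with $L=L_2$ in the first case and $L=L_1$ in the second. The vectors $V$ and $V'$ collect the remaining terms. They satisfy the following.

- Each of $U+V$ and $U'+V'$ has the law of $G$.
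- The vectors $U$ and $U'$ are independent and $d$-diffuse.
- Each of $V$ and $V'$, taken alone, is independent of $(U,U')$.
- The joint law of $(V,V')$ does not depend on $(a,b)$.

By (4), (5) and the Lipschitz property of $f$, the value $F(a,b)$ is within $C(\varepsilon+d^{-1/2})$ of

$$\mathbb Ef\Big(\Gamma(x+V,x+V')+\big(\mathbb E|U|^2,\mathbb E|U'|^2,0\big)\Big),$$

which does not depend on $(a,b)$. The double difference in Lemma 8.4 is therefore at most $C(\varepsilon+d^{-1/2})$.

Insert both bounds into Lemma 8.4, multiply by $(d/n)^\gamma$, and use $(d/n)^\gamma d^{-1/2}\le n^{-\gamma}$. ∎

**Lemma 8.6 (Magnification).** *Let $\mathcal P$ be a probe of level $r$ and size $d\ge W\ge2$. Let $Q$ be $P\otimes I$ or $I\otimes P$, where $P$ is an orthogonal projection of rank at most $d/W$. Then*

$$(d/n)^\gamma\|A(\mathcal P)Q\|_{(d)}^2\le16\,W^{\gamma-1/2}\sigma_{r+1}+C\sqrt W(\varepsilon+n^{-\gamma}).$$

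*Proof.* Let $d'=\lfloor d/W\rfloor$, so that $W\le d/d'\le2W$. Suppose first that $Q=P\otimes I$. Choose an isometry $J:\mathbb R^{d'}\to\mathbb R^d$ whose range contains that of $P$. Then

$$\mathcal P'=\big(x,\ t,\ \sqrt{W/2}\,L_1J,\ L_2/\sqrt2\big)$$

is a probe of level $r+1$ and size $d'$.

Let $y=x+L_1J\xi+L_2g/\sqrt2$, with $\xi$ and $g$ standard Gaussian. The covariance of $y-x$ is dominated by the noise covariance of either probe. So the two noises can be written as $y-x+G_0$ and $y-x+G_0'$, where $G_0$ and $G'_0$ are Gaussian and independent of $(\xi,g)$. Both are $d'$-diffuse. Since the probes have the same $t$, we have $\mathbb E|G_0|^2=\mathbb E|G'_0|^2$.

For $\mathcal P$, the present $g$ has correlation $1/\sqrt2$ with the probe's own second Gaussian variable. For $\mathcal P'$, the present $\xi$ has correlation $\sqrt{2/W}$ with the probe's own first variable. Hence

$$\big(\mathbb E[\Phi(y+G_0)\xi_\alpha g_i]\big)_{\alpha i}=\tfrac1{\sqrt2}A(\mathcal P)(J\otimes I),\qquad\big(\mathbb E[\Phi(y+G'_0)\xi_\alpha g_i]\big)_{\alpha i}=\sqrt{\tfrac2W}\,A(\mathcal P').$$

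By Bessel's inequality, the squared Frobenius distance between these matrices is at most

$$\mathbb E_y\big|\mathbb E_{G_0}\Phi(y+G_0)-\mathbb E_{G'_0}\Phi(y+G'_0)\big|^2 .$$

Expanding the square gives four terms $\mathbb E\langle\Phi(y+G_1),\Phi(y+G_2)\rangle$, two with each sign. In each term $G_1$ and $G_2$ are independent, and each is a copy of $G_0$ or $G'_0$. By (4) and (5), all four terms are within $C(\varepsilon+d'^{-1/2})$ of the same number $f(|x|^2+t,\,|x|^2+t,\,\mathbb E|y|^2)$. Thus

$$\Big\|A(\mathcal P)(J\otimes I)-\tfrac2{\sqrt W}A(\mathcal P')\Big\|_2^2\le C(\varepsilon+d'^{-1/2}).$$

Since $P=JJ^\top P$, Lemma 8.1(a) now gives

$$\|A(\mathcal P)Q\|_{(d)}^2\le\frac8W\Big(\frac d{d'}\Big)^{1/2}\|A(\mathcal P')\|_{(d')}^2+C(\varepsilon+d'^{-1/2}).$$

Multiply by $(d/n)^\gamma$. The first term becomes at most $8W^{-1}(2W)^{1/2+\gamma}\sigma_{r+1}$, and the stated bound follows.

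If $Q=I\otimes P$, take $J:\mathbb R^{d'}\to\mathbb R^e$ and $\mathcal P'=(x,t,\sqrt{W/2}\,L_2J,L_1/\sqrt2)$. The argument is the same, up to a permutation of columns. ∎

### 8.5 Proof of Theorem 3.3

Let $W\ge2$, and let $\mathcal P$ be a probe of level $r$ and size $d$. If $d<W$, then $(d/n)^\gamma\|A(\mathcal P)\|_{(d)}^2\le\sqrt W\,n^{-\gamma}$. If $d\ge W$, apply Lemma 8.3 and estimate its terms with Lemmas 8.5 and 8.6. Taking the supremum over probes, we obtain

$$\sigma_r\le C\big(W^{\gamma-1/2}+\sqrt{W\delta}\big)\sigma_{r+1}+C\sqrt W\,\delta^{-3}2^{r/2}(\varepsilon+n^{-\gamma}).$$

Since $\gamma<1/2$, we can choose first $W$ and then $\delta$, depending only on $\gamma$, so that the coefficient of $\sigma_{r+1}$ is at most $1/2$. Iterating, and using $\sigma_r\le1$ for all $r$, gives

$$\sigma_0\le C_\gamma(\varepsilon+n^{-\gamma})\sum_{r\ge0}2^{-r/2}.$$

The tuple $\mathcal P_0=(x_0,\frac18,\frac I{4\sqrt n},\frac I{4\sqrt n})$ is a probe of level $0$ and size $n$. Its noise is $z/\sqrt{8n}$ with $z=(\xi+g)/\sqrt2$. Also $\mathbb E[\xi_\alpha g_i\mid z]=\frac12(z_\alpha z_i-\mathbf 1_{\alpha=i})$. Hence $A(\mathcal P_0)=A_\Phi$, and $\|A_\Phi\|^2_{(n)}\le\sigma_0$. ∎

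### 8.6 Proof of Proposition 3.4

Let $\psi(z)=\Phi(x_0+z/\sqrt{8n})$, and let $w_j$ be the squared $L^2$ norm of its Hermite component of degree $j$. Then $\sum_jw_j\le1$ and $w_2=2\|A_\Phi\|_2^2$.

Take standard Gaussians $z,z'$ with correlation $t\in[-1,1]$. By Mehler's formula, $\mathbb E\langle\psi(z),\psi(z')\rangle=\sum_jw_jt^j$. By (4) and (5), this is within $C(\varepsilon+n^{-1/2})$ of $q(t)$. Therefore

$$q(t)+q(-t)-2q(0)-C(\varepsilon+n^{-1/2})\le2\sum_{j\ge1}w_{2j}t^{2j}\le4t^2\|A_\Phi\|_2^2+2t^4. \qquad ∎$$

## 9 Proof of Theorem 4.1

Both families of kernels are closed under rescaling the input, so we may assume $R=3$. The dataset then consists of the points of $n^{-1/2}\mathbb Z^n$ of norm at most $3$. Let $\Psi$ be an $\varepsilon$-feature map on it, with $n^{-\gamma}\le\varepsilon\le1$.

**Extension to the ball.** We round $x\in\mathbb B$ to a random grid point $\hat x$, independently in each coordinate. Write $\sqrt n\,x_i=j+u$ with $j\in\mathbb Z$ and $-1/2\le u<1/2$. Let $\sqrt n\,\hat x_i$ equal $j-1$, $j$ or $j+1$ with probabilities

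$$\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2 .$$

Then $\hat x_i-x_i$ has mean $0$, variance exactly $1/(4n)$, and absolute value at most $3/(2\sqrt n)$. In particular $|\hat x|\le5/2$, so $\hat x$ is in the dataset.

Define $\Phi_0(x)=\mathbb E\Psi(\hat x)$ on $\mathbb B$, and $\Phi_0=0$ elsewhere. This map is Borel and $|\Phi_0|\le C_K$. For independent roundings of $x,y\in\mathbb B$,

$$|\langle\Phi_0(x),\Phi_0(y)\rangle-\mathbb EK(\hat x,\hat y)|\le\varepsilon .$$

A variance computation also gives

$$\mathbb E\big|\Gamma(\hat x,\hat y)-\Gamma(x,y)-(\tfrac14,\tfrac14,0)\big|\le Cn^{-1/2}.$$

**The profile.** For an RBF, $k$ is convex and decreasing with values in $[0,1]$. Hence $|k(a)-k(b)|\le|a-b|/b$ for $a\ge0$ and $b>0$. It follows that $\mathbb EK(\hat x,\hat y)$ is within $Cn^{-1/2}$ of $f_0(\Gamma(x,y))$, where

$$f_0(a,b,c)=k\big((a+b-2c)_++\tfrac12\big).$$

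For a dot-product kernel the same holds with error $C_Kn^{-1/2}$, taking $f_0(a,b,c)=p(c)$ with $c$ clipped to $[-1,1]$.

In both cases $f_0$ is bounded and Lipschitz. So for a constant $\kappa>0$ depending only on $K$, the map $\Phi=\kappa\Phi_0$ is $C_K\varepsilon$-invariant with profile $\kappa^2f_0$. The function $q$ of Proposition 3.4 is

$$q(t)=\kappa^2k(\tfrac34-\tfrac t4)\qquad\text{or}\qquad q(t)=\kappa^2p(\tfrac14+\tfrac t8),$$

and in both cases $q''(0)>0$.

**Counting dimensions.** Fix $t\in(0,1]$, depending only on $K$, such that $q(t)+q(-t)-2q(0)>2t^4$. If $\varepsilon$ is small enough, Proposition 3.4 gives $\|A_\Phi\|_2^2\ge c_K>0$. By Lemma 8.1(a) and Theorem 3.3,

$$c_K\le\|A_\Phi\|_2^2\le\max\big(1,\sqrt{m/n}\big)\,\|A_\Phi\|_{(n)}^2\le C_{K,\gamma}\,\varepsilon\,\max\big(1,\sqrt{m/n}\big).$$

If $\varepsilon_0$ is small enough, this forces $m>n$, and then $m\ge(c_K/C_{K,\gamma})^2\,n/\varepsilon^2$. ∎

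## 10 Proof of Theorem 5.1

The set $V_n$ contains $0$. For $x=z/(3\sqrt n)\in\mathcal X_{n,1}$, put

$$\Psi(x)=\frac{T(zz^\top)-T(0)}{9n}.$$

The matrices $xx^\top$ have Frobenius norm at most $1$, and $\langle xx^\top,yy^\top\rangle=\langle x,y\rangle^2\ge0$. By polarization, $|\langle\Psi(x),\Psi(y)\rangle-\langle x,y\rangle^2|\le2\varepsilon$.

Theorem 4.1 with $p(t)=t^2$ gives $m\ge c_\gamma n/\varepsilon^2$. Since $\log N\le n\log15$, the result follows. ∎
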